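\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sign}{sign}

\title{Almost exact Mendelian randomization\\ without a pleiotropy-free window}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Within-family Mendelian randomization (MR) can be analysed as an experiment carried out by meiosis. The identification theorem of Tudball, Davey Smith and Zhao does so by conditioning on two markers that enclose a causal variant for the exposure. It requires that no variant between the markers affect the outcome directly. We remove this requirement. Every variant may be pleiotropic, with arbitrary interactions and family-specific effects, provided that the vector of largest single-locus effects lies in a given convex set. We replace the adjustment set by a random pair of gametes drawn from an optimal transport plan. This yields a necessary and sufficient condition for identification and a randomization test that is valid in finite samples. For locus-wise bounds, and for general convex sets under one further condition, the test attains the Gaussian local power envelope of all valid tests. Under Haldane's model and an additive exposure, allowing for interactions costs no asymptotic power and the test runs in polynomial time. When pleiotropy is spread evenly over a densely typed chromosome, $N$ trios detect effects of order $N^{-1/3}$, with a sharp constant, while tests that block every pleiotropic path have trivial power.
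\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Randomization inference in Mendelian randomization}

Mendelian randomization (MR) learns about the effect of an exposure from the chance events that decide which parental alleles a child receives \citep{DaveySmith2003}. When the parents are genotyped, the probabilities of these events can be calculated, and a test can be calibrated by them alone. In gene mapping this reasoning underlies the transmission disequilibrium test \citep{Spielman1993} and the digital twin test \citep{Bates2020}. It was brought to MR by \citet{Tudball2022}, henceforth TDZ, and by \citet{LaPierre2023}.

Conditioning on the parents removes confounding by ancestry and family environment. It does not remove pleiotropy by linkage, because an instrument is transmitted together with its neighbours, which may affect the outcome directly \citep[see also][]{Veller2024}. Theorem 1 of TDZ deals with this by requiring an adjustment set that makes the instrument independent of all pleiotropic variants. Their Theorem 2 constructs one. It states that a transmitted allele is a valid instrument, given the maternal haplotypes and the alleles transmitted at two heterozygous flanking markers, if
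\begin{enumerate}
\item the meiosis indicators form a Markov chain;
\item there are no mutations;
\item the window between the markers contains a causal variant for the exposure; and
\item the window contains no pleiotropic variant.
\end{enumerate}

\subsection{Towards inference under dense pleiotropy}

The fourth condition is the hardest to defend. If small effects are scattered throughout the genome, as the omnigenic model proposes \citep{Boyle2017}, it holds only for very short windows. These rarely contain a crossover, so almost no randomness survives the conditioning. One would prefer to assume that nearby direct effects are small and to account for them in the test.

Two literatures suggest how. The first treats instruments with bounded direct effects \citep{Conley2012}. Building on \citet{Donoho1994}, \citet{Armstrong2018,Armstrong2021} derive optimal procedures under convex restrictions on the bias, in Gaussian regression and asymptotically for a fixed number of moment conditions. We take from this work the principle of projecting the alternative onto a convex null. The duality between Lipschitz bounds and matching is also familiar in estimation \citep{Kallus2020}. These results do not give finite-sample tests that are free of assumptions on the outcome distribution.

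The second literature does give such tests. \citet{Caughey2023} show that randomization tests for a binary treatment remain valid when the null only bounds the individual effects; \citet{Liu2026} and \citet{Chen2026} extend this to other designs. A gamete, however, is a treatment with exponentially many levels. It can be reduced to two levels by conditioning on a random event, in the manner of \citet{Basse2019}, and any centred variable is a mixture of centred two-point variables \citep[see][]{Pinelis2009}. The difficulty is to choose a reduction that loses no information and adds no worst-case bias.

\subsection{Our contributions}

We show that such a reduction always exists. Theorem~\ref{thm:id} constructs a randomized binary instrument for any known law of meiosis and any convex bound on pleiotropy. It drops conditions 1 and 2, and replaces conditions 3 and 4 by one condition that is also necessary. Theorem~\ref{thm:valid} gives a test that is valid in finite samples. The test of TDZ is the special case in which every bound is zero or infinite. For that case, validity under a general known law already follows from conditional randomization \citep{Candes2018,Bates2020}; our advance lies in all the other bounds and in optimality.

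Theorem~\ref{thm:power} shows that a single number governs the power of every valid test, and that our test attains the resulting envelope, including its constant. Theorem~\ref{thm:haldane} shows that under the model of \citet{Haldane1919} the least favourable pleiotropy for an additive exposure is itself additive, and solves the exponentially large transport problem explicitly. Section~\ref{sec:example} gives a closed form for the information and shows that the gain over conditioning on flanking markers is unbounded. Longer proofs are in Appendix~\ref{sec:proofs}.

\section{Background}\label{sec:background}

\subsection{Genetic preliminaries}

We observe $N$ trios, indexed by $i$, at loci $\cJ=\{1,\dots,p\}$. We condition throughout on the parental haplotypes and on fertilization. Let $\cH_i\subseteq\cJ$ be the loci at which the maternal gamete is still random. These are the mother's heterozygous loci if there are no mutations, and all loci otherwise. The gamete $Z_i$ takes values in $\Omega_i=\{0,1\}^{\cH_i}$ and has a known law $\mu_i$, which we assume to be strictly positive. The paternal gamete may be held fixed or appended as further loci. Untyped loci are treated in Proposition~\ref{prop:untyped}.

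For $z\in\Omega_i$, let $z^l$ be $z$ with the allele at $l$ switched. For $x,y\in\Omega_i$, let $|x-y|\in\{0,1\}^p$ indicate the loci at which they differ.

In Haldane's model, locus $l$ has position $t_l$ in Morgans, and the positions are distinct. The indicators $U_l\in\{-1,1\}$ of which parental haplotype is copied form a Markov chain. Its law is invariant under $U\mapsto-U$, and $\E\, U_lU_k=e^{-2|t_l-t_k|}$. We do not use this model before Section~\ref{sec:markov}.

\subsection{Causal inference preliminaries}

Let $D_i(z)$ be the potential exposure under gamete $z$, and $Y_i(z,d)$ the potential outcome under gamete $z$ and exposure $d$. We observe $D_i=D_i(Z_i)$ and $Y_i=Y_i(Z_i,D_i)$. Like TDZ, we work with a constant effect,
\[
Y_i(z,d)=Y_i(z,0)+\beta d ,
\]
and test $H_0\colon\beta=\beta_0$. Fix offsets $o_i$, for instance predictions from parental data. They affect power but not validity. Put
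\[
q_i(z)=Y_i(z,0)-o_i,\qquad Q_i=Y_i-\beta_0D_i-o_i ,
\]
so that $Q_i=q_i(Z_i)$ under $H_0$. Let $\cF$ collect all potential exposures and outcomes. The exogeneity of meiosis, which TDZ express through a causal graph, takes the following form.

\begin{assumption}\label{as:random}
Given $\cF$, the gametes are independent and $Z_i\sim\mu_i$.
\end{assumption}

Population structure, assortative mating and dynastic effects act through $\cF$ and are unrestricted.

\section{Mendelian randomization with bounded pleiotropy}\label{sec:main}

\subsection{A causal model for pleiotropy}

For a collection $f=(f_1,\dots,f_N)$ of functions $f_i\colon\Omega_i\to\mathbb R$, define the influence of locus $l$ by
\[
\Delta_l(f)=\max_{i:\,l\in\cH_i}\ \max_{z\in\Omega_i}|f_i(z)-f_i(z^l)| ,
\]
with an empty maximum equal to zero. A \emph{budget} is a non-empty closed convex set $\Lambda\subseteq[0,\infty)^p$ such that $\lambda\in\Lambda$ and $0\le\lambda'\le\lambda$ imply $\lambda'\in\Lambda$.

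\begin{assumption}\label{as:budget}
$\Delta(q)\in\Lambda$ for a given budget $\Lambda$.
\end{assumption}

The direct effects may differ between families and may interact with each other and with the environment. We call $\Lambda$ a \emph{box} if it has the form $\{\lambda:\lambda\le\bar\lambda\}$ with $\bar\lambda\in[0,\infty]^p$. The model of TDZ is the box with $\bar\lambda_l=\infty$ on a set $\cJ_y$ of pleiotropic loci and $\bar\lambda_l=0$ elsewhere. A ball $\{\lambda:\sum_l\lambda_l^2\le r^2\}$ limits the total amount of pleiotropy without saying where it is. We write
\[
h(b)=\sup_{\lambda\in\Lambda}\lambda\cdot b,\qquad b\in[0,\infty)^p .
\]
For a box $h(b)=\bar\lambda\cdot b$, with $\infty\cdot0=0$. For a ball $h(b)=r\|b\|_2$.

\subsection{Conditions for identification}

We design the instrument for a fixed \emph{target} $g=(g_1,\dots,g_N)$, which describes how $Q_i$ is expected to depend on $Z_i$ under the alternative. The leading case is
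\begin{equation}\label{eq:target}
D_i(z)=m_i(z)+\nu_i,\qquad \beta=\beta_0+\tau,\qquad g=\tau m ,
\end{equation}
where $\nu_i$ does not depend on $z$, and $m$ may come from an external association study. A wrong target will not affect validity.

Let $\ip{f}{f'}=\sum_i\sum_z\mu_i(z)f_i(z)f'_i(z)$. The set $\cC=\{f:\Delta(f)\in\Lambda\}$ is closed, convex and symmetric. Let $f^*$ be the projection of $g$ onto $\cC$, and set
\[
w=g-f^*,\qquad I=\ip ww,\qquad B=\ip{w}{f^*}.
\]
We call $I$ the \emph{information}. The projection is characterized by
\begin{equation}\label{eq:vi}
\ip wf\le B\quad\text{for all }f\in\cC .
\end{equation}
Adding a constant to any $f_i$ preserves $\cC$, so \eqref{eq:vi} forces $\E\, w_i(Z_i)=0$. The positive and negative parts $\mu_iw_i^+$ and $\mu_iw_i^-$ therefore have the same mass.

\begin{definition}
A \emph{pairing} is a collection $\Pi$ of non-negative measures $\Pi_i$ on $\Omega_i^2$ with marginals $\mu_iw_i^+$ and $\mu_iw_i^-$. Its \emph{load} is the vector $b(\Pi)=\sum_i\sum_{x,y}\Pi_i(x,y)|x-y|$. It is \emph{optimal} if $h(b(\Pi))=B$.
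\end{definition}

\begin{proposition}\label{prop:pairing}
Every pairing has $h(b(\Pi))\ge B$, and an optimal pairing exists. If $\Pi$ is optimal and $\Pi_i(x,y)>0$, then $f_i^*(x)-f_i^*(y)\ge0$. For a box, this difference equals $h(|x-y|)$.
\end{proposition}

\begin{proof}
The inequality $\Delta(f)\le\lambda$ says that each $f_i$ is $1$-Lipschitz for the pseudometric $\lambda\cdot|x-y|$. Hence, for any pairing and $\lambda^*=\Delta(f^*)$,
\begin{equation}\label{eq:chain}
B=\sum_{i,x,y}\Pi_i(x,y)\{f_i^*(x)-f_i^*(y)\}\le\sum_{i,x,y}\Pi_i(x,y)\,\lambda^*\cdot|x-y|\le h(b(\Pi)).
\end{equation}
For an optimal pairing the first inequality is an equality term by term. For a box, \eqref{eq:chain} also holds with $\bar\lambda$ in place of $\lambda^*$. This proves everything except existence.

By Kantorovich--Rubinstein duality, the least cost of transport between two measures of equal mass on a finite pseudometric space is the largest difference of their integrals over $1$-Lipschitz functions \citep[Theorem 1.14, applied to the metric quotient]{Villani2003}. Applying this to each trio gives
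\[
\min_\Pi\lambda\cdot b(\Pi)=\max\{\ip wf:\Delta(f)\le\lambda\}.
\]
By \eqref{eq:vi}, the supremum of the right side over $\lambda\in\Lambda$ is $B$. The function $\lambda\cdot b(\Pi)$ is bilinear, $\Lambda$ is convex, and the pairings form a compact convex set. The minimax theorem \citep{Sion1958} therefore gives $\min_\Pi\sup_{\lambda\in\Lambda}\lambda\cdot b(\Pi)=B$. The minimum is attained by lower semicontinuity.
\end{proof}

Fix an optimal pairing $\Pi$, with load $b$. Using fresh independent randomness in each trio, we give the observed gamete a partner and record the ordered pair $V_i$:
\begin{equation}\label{eq:draw}
\begin{aligned}
&\text{if }w_i(Z_i)>0,&&V_i=(Z_i,y)\text{ with probability }\Pi_i(Z_i,y)/\{\mu_i(Z_i)w_i^+(Z_i)\};\\
&\text{if }w_i(Z_i)<0,&&V_i=(x,Z_i)\text{ with probability }\Pi_i(x,Z_i)/\{\mu_i(Z_i)w_i^-(Z_i)\}.
\end{aligned}
\end{equation}
If $w_i(Z_i)=0$, we put $V_i=(Z_i,Z_i)$ and call the pair trivial. The pair takes the place of the adjustment set. The instrument is $A_i=1\{w_i(Z_i)>0\}$, which says which member of the pair was transmitted.

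\begin{theorem}\label{thm:id}
Under Assumptions~\ref{as:random} and \ref{as:budget}, the following hold for every target $g$.
\begin{enumerate}
\item \emph{Randomization.} Given $\cF$ and $V=(V_1,\dots,V_N)$, the gametes are independent and $\E\{w_i(Z_i)\mid\cF,V\}=0$. If $V_i=(x,y)$ is non-trivial, then
\begin{equation}\label{eq:propensity}
\Pb(A_i=1\mid\cF,V)=\pi_i:=\frac{|w_i(y)|}{w_i(x)+|w_i(y)|}.
\end{equation}
\item \emph{Separation from pleiotropy.} We have $\ip wq\le B$ and $\ip wg=B+I$. For a box, separation holds within every non-trivial pair $V_i=(x,y)$:
\[
|Y_i(x,d)-Y_i(y,d)|\le h(|x-y|)<g_i(x)-g_i(y)\quad\text{for all }d.
\]
\item \emph{Relevance.} Non-trivial pairs occur with positive probability if and only if $\Delta(g)\notin\Lambda$.
\end{enumerate}
\end{theorem}

\begin{proof}
Given $\cF$, the variables $(Z_i,V_i)$ are independent over $i$. By \eqref{eq:draw}, the events $\{V_i=(x,y),Z_i=x\}$ and $\{V_i=(x,y),Z_i=y\}$ have probabilities
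\begin{equation}\label{eq:joint}
\Pi_i(x,y)/w_i(x)\quad\text{and}\quad\Pi_i(x,y)/|w_i(y)| .
\end{equation}
Part 1 follows. The first sentence of part 2 follows from \eqref{eq:vi} and $g=f^*+w$. For a box, Proposition~\ref{prop:pairing} gives $g_i(x)-g_i(y)=h(|x-y|)+w_i(x)+|w_i(y)|$, and Assumption~\ref{as:budget} gives the bound on the outcomes. Finally, non-trivial pairs occur exactly when $w\ne0$, that is, when $g\notin\cC$.
\end{proof}

The condition in part 3 cannot be weakened by any method. In setting \eqref{eq:target}, suppose that there is in fact no pleiotropy but $\Delta(\tau m)\in\Lambda$. Then the potential outcomes $Y'_i(z,d)=Y_i(z,0)+\tau D_i(z)+\beta_0d$ satisfy both assumptions and $H_0$, and they produce the same data.

For a box and an additive exposure with allelic effects $\gamma_l$, the condition asks only that $|\tau\gamma_l|>\bar\lambda_l$ at one segregating locus. That locus may itself be pleiotropic.

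\begin{corollary}\label{cor:tdz}
In setting \eqref{eq:target} with $\tau\neq0$, suppose that only the loci in $\cJ_y$ have direct effects, and use the corresponding box. Then $A_i$ satisfies exogeneity and the exclusion restriction given $V_i$. It is relevant if and only if $m_i$ depends on some locus in $\cH_i\setminus\cJ_y$.
\end{corollary}

\begin{proof}
By part 2, $h(|x-y|)$ is finite, so $x$ and $y$ agree on $\cJ_y$ and $Y_i(x,d)=Y_i(y,d)$. Thus $Y_i(Z_i,d)$ is a function of $(\cF,V_i)$, and part 1 gives exogeneity. In a non-trivial pair, $\tau\{D_i(x)-D_i(y)\}>0$. Such pairs occur exactly when $w_i(Z_i)=\tau[m_i(Z_i)-\E\{m_i(Z_i)\mid Z_{i,\cJ_y}\}]$ is not identically zero.
\end{proof}

\subsection{Hypothesis testing}

Let $\tilde Z_i$ be a new draw from the pair $V_i$, equal to its first member with probability $\pi_i$. For a trivial pair, $\tilde Z_i=Z_i$. Write $\tilde\Pb$ for probability over these independent draws. Define
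\begin{equation}\label{eq:pvalue}
\begin{gathered}
X_i=w_i(Z_i)-w_i(\tilde Z_i),\qquad \hat b=\frac12\sum_i|X_i|\,|Z_i-\tilde Z_i|,\\
P(\beta_0)=\tilde\Pb\Big\{\sum_iX_iQ_i\le h(\hat b)\Big\}.
\end{gathered}
\end{equation}
Without the term $h(\hat b)$, this is the usual randomization p-value of $\sum_iw_i(Z_i)Q_i$. That term allows for pleiotropy at the loci that the new draws change.

\begin{theorem}\label{thm:valid}
Under Assumptions~\ref{as:random} and \ref{as:budget} and $H_0$, we have $\Pb\{P(\beta_0)\le\alpha\mid\cF,V\}\le\alpha$ for all $\alpha\in(0,1)$. The same holds for the Monte Carlo p-value $(1+k)/(1+K)$, where $k$ of $K$ independent draws of $\tilde Z$ satisfy the inequality in \eqref{eq:pvalue}.
\end{theorem}

\begin{proof}
Condition on $\cF$ and $V$. For $V_i=(x,y)$, let $\bar q_i=\{q_i(x)+q_i(y)\}/2$, and put $T_0(Z)=\sum_iw_i(Z_i)\bar q_i$. This is a fixed, though unknown, function. If $X_i\ne0$, then $Z_i$ and $\tilde Z_i$ are the two members of the pair, so
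\[
|Q_i-\bar q_i|=\tfrac12|q_i(Z_i)-q_i(\tilde Z_i)|\le\tfrac12\Delta(q)\cdot|Z_i-\tilde Z_i| .
\]
Consequently
\[
\sum_iX_iQ_i\le T_0(Z)-T_0(\tilde Z)+\Delta(q)\cdot\hat b\le T_0(Z)-T_0(\tilde Z)+h(\hat b).
\]
The event in \eqref{eq:pvalue} thus contains $\{T_0(\tilde Z)\ge T_0(Z)\}$. Both p-values are therefore at least the corresponding randomization p-values of $T_0$. Those are valid because, by Theorem~\ref{thm:id}, $Z$ and the draws of $\tilde Z$ are conditionally independent and identically distributed.
\end{proof}

The proof applies equally with $-X_i$ in place of $X_i$. Keeping the pairs fixed and inverting both one-sided tests at level $\alpha/2$ gives a confidence set for $\beta$ with coverage at least $1-\alpha$.

\begin{remark}
Transmission ratio distortion can be included in the manner of \citet{Rosenbaum2002}. Suppose the true law of $Z_i$ given $\cF$ is proportional to $\mu_i(z)e^{u_i(z)}$, where $u$ may depend on $\cF$ and $\Delta(u)\le\rho$ for a given vector $\rho$. By \eqref{eq:joint}, the log odds in \eqref{eq:propensity} then shift by at most $\rho\cdot|x-y|$. The proof above only needs $\tilde Z$ to be drawn with the true odds. Hence the supremum of \eqref{eq:pvalue} over all such shifts is a valid p-value.
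\end{remark}

\subsection{Optimality of the test statistic}

To study power, suppose that
\begin{equation}\label{eq:alt}
Q_i=g'_i(Z_i)+e_i,\qquad \E\, e_i^2=\sigma^2>0,
\end{equation}
where the $e_i$ are independent of each other and of the gametes. They need not be centred, so they may contain confounding. The true function $g'$ may differ from the target $g$.

The \emph{Gaussian alternative} is the special case in which $g'=g$, $D_i=m_i(Z_i)+\nu_i$, and the $(e_i,\nu_i)$ are independent centred bivariate normal vectors, independent of the gametes. Their correlation is arbitrary. A \emph{level-$\alpha$ test} is any possibly randomized test based on $(Z_i,D_i,Y_i)_{i\le N}$ that rejects with probability at most $\alpha$ whenever Assumptions~\ref{as:random} and \ref{as:budget} and $H_0$ hold.

Let $c_\alpha=\Phi^{-1}(1-\alpha)$, where $\Phi$ is the standard normal distribution function. Put $\eta=\max_{i,z}|g_i(z)|$ and
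\[
\omega=\begin{cases}\sqrt2\,\eta&\text{if $\Lambda$ is a box},\\ 2L\sqrt{\log(2p)}&\text{otherwise},\end{cases}
\qquad\text{where } L=\sup_{\lambda\in\Lambda}\sum_{l:\,b_l>0}\lambda_l .
\]
Here $L$ is finite, since $\lambda_lb_l\le B$ for $\lambda\in\Lambda$.

\begin{theorem}\label{thm:power}
Fix $\alpha\in(0,1)$ and $\sigma>0$.
\begin{enumerate}
\item If $g'=g$ and $I>0$, then
\[
\Pb\{P(\beta_0)>\alpha\}\le\frac{\sqrt2(\sigma+\eta)+\omega}{\alpha\sqrt I}.
\]
\item Against the Gaussian alternative, every level-$\alpha$ test has power at most
\[
\min\left[\alpha+\frac{\sqrt I}{2\sigma},\ 1-\exp\left\{-\frac{I/(2\sigma^2)+\log2}{1-\alpha}\right\}\right].
\]
\item Consider a sequence of problems in which $N$, $p$, $\mu$, $\Lambda$, $g$ and $g'$ may all vary, with $I\to I_\infty\in(0,\infty)$ and $\eta\to0$. The power of any level-$\alpha$ tests against the Gaussian alternative has limit superior at most
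\begin{equation}\label{eq:envelope}
\Phi\big(\sqrt{I_\infty}/\sigma-c_\alpha\big).
\end{equation}
\item If in addition $\omega\to0$, $\max_{i,z}|g'_i(z)|\to0$ and the moments $\E\, e_i^4$ are uniformly bounded, then under \eqref{eq:alt}
\[
\Pb\{P(\beta_0)\le\alpha\}=\Phi\left(\frac{\ip{w}{g'}-B}{\sigma\sqrt I}-c_\alpha\right)+o(1).
\]
For $g'=g$ this converges to the envelope \eqref{eq:envelope}.
\end{enumerate}
\end{theorem}

When $\eta$ and $\omega$ are bounded, parts 1 and 2 show that a consistent test exists if and only if $I\to\infty$, and that ours is then consistent. For a box, $\omega\to0$ follows from $\eta\to0$, so part 4 places no restriction on the number of loci. Taking $g'=f^*$ in part 4 shows that the size of the test tends to $\alpha$.

\begin{remark}
Pleiotropy may also hide a true effect. To guard against this, let $2f^\circ$ be the projection of $\tau m$ onto $2\cC$, and use the target $g=\tau m-f^\circ$. By \eqref{eq:vi}, $f^*=f^\circ$. For $g'=\tau'm+f$ with $\tau'/\tau\ge1$ and $f\in\cC$, the symmetry of $\cC$ and $B\ge0$ give
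\[
\ip w{g'}-B\ge(\tau'/\tau)(I+2B)-2B\ge I .
\]
The target is itself of this form. The test is therefore asymptotically maximin over the alternatives of this form that satisfy the conditions of part 4.
\end{remark}

\subsection{Simplification under Haldane's model}\label{sec:markov}

In general the projection involves up to $2^p$ unknowns per trio. Haldane's model reduces this to $p$ and makes the pairing explicit. Let $\Sigma_i=\Cov(Z_i)$. Its entries are $\pm e^{-2|t_l-t_k|}/4$, with signs set by the mother's phase.

\begin{theorem}\label{thm:haldane}
Assume Haldane's model without mutation, and let $g_i(z)=\sum_{l\in\cH_i}\theta_{il}(z_l-\frac12)$. For every budget $\Lambda$, we have $f_i^*(z)=\sum_{l\in\cH_i}a_{il}(z_l-\frac12)$, where $a$ solves
\begin{equation}\label{eq:qp}
I=\min\Big\{\sum_i(\theta_i-a_i)^\top\Sigma_i(\theta_i-a_i)\ :\ \big(\max_i|a_{il}|\big)_{l\in\cJ}\in\Lambda\Big\}.
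\end{equation}
Given $a$, each pair $V_i$ can be drawn exactly from an optimal pairing in $O(p^2)$ arithmetic operations.
\end{theorem}

An analyst who knew that all direct effects were additive would thus face the same least favourable null, and hence the same envelope. For a box, \eqref{eq:qp} splits into one quadratic program with bound constraints per trio.

The next result keeps the fast test valid when there are mutations or untyped loci. We do not claim optimality for these two reductions.

\begin{proposition}\label{prop:untyped}
Assume Haldane's model, with Assumptions~\ref{as:random} and \ref{as:budget} holding for the complete gamete.
\begin{enumerate}
\item If there are independent mutations, draw a mutation-free gamete from its conditional law given $Z_i$. The test applied to these gametes is valid with the same budget.
\item Suppose there are no mutations, $\Lambda$ is a box, and only some heterozygous loci, called markers, are used. Give each marker its own bound plus the bounds of all unused loci in the two gaps adjacent to it. The test applied to the markers is valid with this box.
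\end{enumerate}
\end{proposition}

\begin{proof}
For part 1, let $Z_i^\circ$ be the draw and put $O_i=Z_i\oplus Z_i^\circ$, with addition modulo 2. Given $\cF$, these variables have the law of a mutation-free gamete and an independent vector of mutation indicators. Add $O_i$ to $\cF$. Both assumptions then hold for $Z_i^\circ$ and the function $z\mapsto q_i(z\oplus O_i)$.

For part 2, the Markov property makes the gaps independent given the markers, and each gap depends only on the markers at its ends. On an enlarged probability space, each gap is therefore a function of those markers and its own uniform variable, with the uniforms independent of the markers and of $\cF$. Add the uniforms to $\cF$. Switching a marker now changes only that marker and the two adjacent gaps, which gives the stated bound. Bounds that differ between trios form a box once each trio is given its own locus labels.
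\end{proof}

To recover the test of TDZ, use as markers the instrument $j$ and the two flanking loci. Their fourth condition gives the bound zero at $j$, and we take infinite bounds at the flanks. For $g_i(z)=z_j-\frac12$, the two members of $V_i$ differ only at $j$, $\pi_i$ is their propensity score, and $h(\hat b)=0$. Then \eqref{eq:pvalue} is their p-value for the statistic $\sum_i(Z_{ij}-\pi_i)Q_i$.

\section{An omnigenic example}\label{sec:example}

\subsection{Setup}

Assume Haldane's model without mutation. Let every mother be heterozygous, with any phase, exactly at the positions $0,\pm t_1,\dots,\pm t_n$, where $0<t_1<\dots<t_n$. Take a box with finite bounds $\bar\lambda_0$ at $0$ and $\bar\lambda_k$ at $\pm t_k$. Let $g_i(z)=\theta(z_0-\frac12)$, where $\theta>0$ is $\tau$ times the effect of the central variant on the exposure.

\begin{proposition}\label{prop:closed}
Put $t_0=0$, $t_{n+1}=\infty$ and $\vartheta_k=\bar\lambda_0+2\sum_{l=1}^k\bar\lambda_l\cosh(2t_l)$. Then
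\begin{equation}\label{eq:closed}
I=\frac N4\sum_{k=0}^n\{\tanh(2t_{k+1})-\tanh(2t_k)\}\,(\theta-\vartheta_k)_+^2 .
\end{equation}
\end{proposition}

Each term accounts for crossovers between consecutive loci. They are useful as long as the signal $\theta$ exceeds the pleiotropy $\vartheta_k$ that can accumulate closer to the centre. Taking $\bar\lambda_0=0$ and $\bar\lambda_1\ge\theta$ gives the information in a pleiotropy-free window of half-width $t_1$,
\begin{equation}\label{eq:window}
I=N\theta^2\tanh(2t_1)/4 .
\end{equation}
No bound outside the window is then active, so \eqref{eq:window} also holds when those bounds are infinite.

\subsection{Power}

We now spread the pleiotropy evenly, at $\kappa$ units per Morgan.

\begin{corollary}\label{cor:cube}
Fix $c,\kappa>0$. Let $t_k=k\delta$, $\bar\lambda_0=0$ and $\bar\lambda_k=\kappa\delta$ for $k\ge1$. Let $N\to\infty$ with $\theta=cN^{-1/3}$, $\delta=o(N^{-1/3})$ and $n\delta$ bounded away from zero. Against the Gaussian alternative, the power of the test \eqref{eq:pvalue} tends to
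\[
\Phi\left(\sqrt{\frac{c^3}{12\kappa\sigma^2}}-c_\alpha\right),
\]
and no level-$\alpha$ test has larger limiting power. Any test that stays valid under unrestricted direct effects at the non-central loci has power at most $\alpha+o(1)$.
\end{corollary}

\begin{proof}
Since $\vartheta_k\ge2\kappa t_k$, the non-zero terms of \eqref{eq:closed} have $t_k\le\theta/(2\kappa)\to0$, and in particular $k<n$ for large $N$. Uniformly over these terms, $\vartheta_k=2\kappa t_k\{1+o(1)\}$ and the increment of $\tanh$ is $2\delta\{1+o(1)\}$. As $\delta/\theta\to0$, a Riemann sum approximation gives
\[
I\sim\frac N2\int_0^\infty(\theta-2\kappa t)_+^2\,dt=\frac{c^3}{12\kappa}.
\]
Parts 3 and 4 of Theorem~\ref{thm:power} apply with $\eta=\theta/2$. With unrestricted effects, \eqref{eq:window} bounds the information by $N\theta^2\delta/2\to0$, and part 2 applies.
\end{proof}

The last claim covers the randomization tests of TDZ, which must block the paths through all non-central loci. Relative to any such test, ours has more information by a factor asymptotic to at least $\theta/(6\kappa\delta)$. This is one sixth of the ratio of the signal to the bound on a single neighbour's direct effect.

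\section{Discussion}\label{sec:discussion}

Randomization inference for MR does not need a region free of pleiotropy. A bound suffices, and in the setting of Theorem~\ref{thm:power} finite-sample validity costs no first-order power.

Our converse also bears on the low power that TDZ report in their application. Their 500 kilobase windows correspond roughly to half a centimorgan. By \eqref{eq:window}, such a window retains about $0.5\%$ of the information available without linked pleiotropy. In the Gaussian model, no choice of test can recover the rest while direct effects outside the window remain unrestricted. Finite bounds on those effects can recover some of it, and \eqref{eq:closed} says how much.

Several limitations remain. As in TDZ, the law of meiosis is taken as known and the causal effect as constant. The budget is an assumption, so results should be reported over a range of budgets. The optimality is local, refers to Gaussian noise and a chosen target, and needs $\omega\to0$ for budgets other than boxes. The fast algorithm relies on Haldane's model, and we do not know whether an optimal pairing can be drawn efficiently under crossover interference. We have not evaluated the method on data.

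\appendix
\section{Technical proofs}\label{sec:proofs}

\subsection*{Theorem~\ref{thm:power}}

\begin{proof}
We first record three facts.

(i) If $\Pi_i(x,y)>0$, then
\[
g_i(x)-g_i(y)=\{f_i^*(x)-f_i^*(y)\}+w_i(x)+|w_i(y)|,
\]
and all three terms are non-negative by Proposition~\ref{prop:pairing}. Every $z$ with $w_i(z)\ne0$ belongs to such a pair. Hence $|w_i|\le2\eta$, and for a box $h(|x-y|)\le2\eta$.

(ii) Given $V_i$, the variables $w_i(Z_i)$ and $w_i(\tilde Z_i)$ are independent, identically distributed and centred. Hence $\sum_i\E X_i^2=2I$.

(iii) We have $\E|h(\hat b)-B|\le\omega\sqrt I$. To see this, use \eqref{eq:propensity} and \eqref{eq:joint} to obtain
\[
\E\big[\tfrac12|X_i|1\{V_i=(x,y)\}\big]
=\Pi_i(x,y)\Big\{\frac1{w_i(x)}+\frac1{|w_i(y)|}\Big\}\pi_i(1-\pi_i)\{w_i(x)+|w_i(y)|\}=\Pi_i(x,y).
\]
Thus $\E\,\hat b=b$, and $\hat b_l=0$ almost surely whenever $b_l=0$. For a box, $h(\hat b)=\frac12\sum_i|X_i|h(|Z_i-\tilde Z_i|)$ is a sum of independent terms with mean $B$. Its variance is at most $2\eta^2I$ by (i) and (ii), as required.

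For a general budget, $|h(\hat b)-h(b)|\le L\max_l|\hat b_l-b_l|$. Let $\varsigma_i$ be independent random signs. We use symmetrization and the bound $\E\max_{l\le p}|\sum_i\varsigma_ia_{il}|\le\{2\log(2p)\max_l\sum_ia_{il}^2\}^{1/2}$ for fixed $a_{il}$ \citep{Boucheron2013}. They give
\[
\E\max_l|\hat b_l-b_l|\le2\sqrt{2\log(2p)}\ \E\Big(\sum_iX_i^2/4\Big)^{1/2}\le2\sqrt{I\log(2p)} ,
\]
which proves (iii).

\emph{Part 1.} The sum $S=\sum_iX_iQ_i$ has independent terms and mean $\ip wg=B+I$. By (ii), its variance is at most $2I(\sigma+\eta)^2$. Markov's inequality gives
\[
\E\, P(\beta_0)=\Pb\{S\le h(\hat b)\}\le\frac{\E|S-\E S|+\E|h(\hat b)-B|}{I}\le\frac{\sqrt2(\sigma+\eta)+\omega}{\sqrt I}.
\]
A second application of Markov's inequality, to $P(\beta_0)$, proves the claim.

\emph{Part 2.} Under the Gaussian alternative $\Pb_1$, write $\nu_i=\varrho_i e_i+\xi_i$ with $\xi_i$ independent of $e_i$. Define a null law $\Pb_0$ by $\beta=\beta_0$ and
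\[
q_i(z)=f_i^*(z)+e_i,\qquad D_i(z)=m_i(z)+\varrho_i\{q_i(z)-g_i(z)\}+\xi_i ,
\]
with gametes independent of $(e,\xi)$. It satisfies both assumptions. The law of $Z$, and the law of $D$ given $(Z,Q)$, are the same under $\Pb_0$ and $\Pb_1$. With $I_Z=\sum_iw_i(Z_i)^2$, the log likelihood ratio is therefore
\[
\ell=\frac1{\sigma^2}\sum_iw_i(Z_i)\{Q_i-f_i^*(Z_i)\}-\frac{I_Z}{2\sigma^2}.
\]
Given $Z$, it is normal with variance $I_Z/\sigma^2$. Its mean is $-I_Z/(2\sigma^2)$ under $\Pb_0$ and $I_Z/(2\sigma^2)$ under $\Pb_1$. The Kullback--Leibler divergence is thus $I/(2\sigma^2)$, and Pinsker's inequality gives the first bound.

If a test rejects with probabilities $r_0\le\alpha$ and $r_1$ under the two laws, the data processing inequality gives
\[
\frac I{2\sigma^2}\ge r_0\log\frac{r_0}{r_1}+(1-r_0)\log\frac{1-r_0}{1-r_1}\ge-\log2+(1-\alpha)\log\frac1{1-r_1}.
\]
This is the second bound.

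\emph{Part 3.} By (i), $\Var I_Z\le4\eta^2I\to0$. Put $s=\sqrt{I_\infty}/\sigma$. Then $\ell$ converges in law to $N(-s^2/2,s^2)$ under $\Pb_0$ and to $N(s^2/2,s^2)$ under $\Pb_1$. For any test and any $k$, the Neyman--Pearson inequality states that
\[
r_1-e^kr_0\le\Pb_1(\ell>k)-e^k\Pb_0(\ell>k).
\]
With $k=sc_\alpha-s^2/2$, the right side tends to $\Phi(s-c_\alpha)-e^k\alpha$. Since $r_0\le\alpha$, the bound \eqref{eq:envelope} follows.

\emph{Part 4.} We use the two-copy argument of \citet{Hoeffding1952}. Let $\tilde Z'$ be a further independent draw from the pairs. The vectors
\[
e_i\big(w_i(Z_i),\,w_i(\tilde Z_i),\,w_i(\tilde Z'_i)\big)
\]
are independent and centred. Their covariance matrices sum to $\sigma^2I$ times the identity. By (i), their fourth moments sum to $O(\eta^2I)=o(1)$. By Lyapunov's theorem, their sum converges in law to three independent $N(0,\sigma^2I_\infty)$ variables.

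The sums $\sum_iw_i(Z_i)g'_i(Z_i)$ and $\sum_iw_i(\tilde Z_i)g'_i(Z_i)$ have means $\ip w{g'}$ and $0$. Their variances are at most $I\max_{i,z}g_i'(z)^2=o(1)$. Together with (iii), this gives
\begin{align*}
T&:=\sum_iw_i(Z_i)Q_i=\ip w{g'}+\sum_iw_i(Z_i)e_i+o_p(1),\\
\tilde T&:=\sum_iw_i(\tilde Z_i)Q_i+h(\hat b)-B=\sum_iw_i(\tilde Z_i)e_i+o_p(1).
\end{align*}
The same expansion holds for the copy $\tilde T'$ built from $\tilde Z'$.

Let $G(t)=\tilde\Pb(\tilde T\ge t)$ and $G_\infty(t)=1-\Phi\{t/(\sigma\sqrt{I_\infty})\}$. Then
\[
\E\, G(t)\to G_\infty(t),\qquad \E\, G(t)^2=\Pb(\tilde T\ge t,\tilde T'\ge t)\to G_\infty(t)^2 .
\]
Hence $G(t)\to G_\infty(t)$ in probability. The convergence is uniform in $t$, because $G$ is monotone and $G_\infty$ is a continuous survival function. Therefore $P(\beta_0)=G(T-B)=G_\infty(T-B)+o_p(1)$. The expansion of $T$ now gives the stated power.
\end{proof}

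\subsection*{Theorem~\ref{thm:haldane}}

\begin{proof}
We omit the index $i$ when working within one trio.

\emph{The projection is additive.} Let $R_l(Z)=Z_l-\E(Z_l\mid Z_{-l})$ and $v_l=\E R_l^2>0$. The signs $2Z_l-1$, $l\in\cH$, form a Markov chain whose law is invariant under a global change of sign. Thus $\E(2Z_l-1\mid Z_{-l})$ is an odd function of at most two neighbouring signs. Every such function is linear, so $R_l$ is linear in $Z-\frac12$. Since $\Cov(R_l,Z_k)=v_l1\{k=l\}$, it follows that
\begin{equation}\label{eq:precision}
R_l/v_l=\{\Sigma^{-1}(Z-\tfrac12)\}_l .
\end{equation}

Put $\psi_l(z)=\mu(z)\mu(z^l)/\{\mu(z)+\mu(z^l)\}$. Then $\mu(z)R_l(z)=(2z_l-1)\psi_l(z)$, so for any function $f$,
\[
\E\{R_lf(Z)\}=\sum_{z:\,z_l=1}\psi_l(z)\{f(z)-f(z^l)\}.
\]
Taking $f(z)=z_l$ shows that $\sum_{z:z_l=1}\psi_l(z)=v_l$. By \eqref{eq:precision}, the coefficient of $z_l$ in the least squares affine approximation to $f$ is $\E(R_lf)/v_l$. It is therefore a weighted average of the differences $f(z)-f(z^l)$.

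Orthogonal projection onto collections of affine functions thus increases no influence, and so maps $\cC$ into $\cC$. It fixes $g$ and does not increase distances. By uniqueness, $f^*$ is affine. Its constant terms are determined by $\E\, w_i=0$, and \eqref{eq:qp} follows.

\emph{A flow on the gametes.} Let $s=\Sigma(\theta-a)$, so that $s_l=\Cov\{w(Z),Z_l\}$. By \eqref{eq:precision}, $w=\sum_ls_lR_l/v_l$. Define
\[
J(z,z^l)=\frac{|s_l|\psi_l(z)}{v_l}\,1\{s_l(2z_l-1)>0\},
\]
and set $J=0$ on all other ordered pairs. The flow switches each locus in one direction only. It is therefore acyclic, and each of its paths switches a locus at most once. The total flow over edges that switch $l$ is $|s_l|$.

Let $J^{\rm out}(z)$ and $J^{\rm in}(z)$ be the total flows out of and into $z$, and let $J^*(z)$ be the larger of the two. Then
\[
J^{\rm out}(z)-J^{\rm in}(z)=\sum_l\frac{s_l(2z_l-1)\psi_l(z)}{v_l}=\mu(z)w(z),
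\]
so that
\begin{equation}\label{eq:balance}
J^*=J^{\rm in}+\mu w^+=J^{\rm out}+\mu w^- .
\end{equation}

\emph{The sampler.} The forward walk moves from $z$ to $z'$ with probability $J(z,z')/J^*(z)$ and stops with probability $\mu(z)w^-(z)/J^*(z)$. The backward walk moves with probability $J(z',z)/J^*(z)$ and stops with probability $\mu(z)w^+(z)/J^*(z)$. By \eqref{eq:balance}, both are well defined. Start at $Z$, walk forward if $w(Z)>0$ and backward if $w(Z)<0$, and take the end point as the partner.

Give a directed path $(z^{(0)},\dots,z^{(k)})$ of the flow, with $k\ge1$, the weight
\[
(\mu w^+)(z^{(0)})\ (\mu w^-)(z^{(k)})\ \frac{\prod_{r=1}^kJ(z^{(r-1)},z^{(r)})}{\prod_{r=0}^kJ^*(z^{(r)})}.
\]
This equals $(\mu w^+)(z^{(0)})$ times the probability of the path under the forward walk. It also equals $(\mu w^-)(z^{(k)})$ times the probability of its reversal under the backward walk. The total weight $\Pi(x,y)$ of paths from $x$ to $y$ is therefore a pairing, and the sampler implements \eqref{eq:draw} for it.

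The walk takes at most $p$ steps. Each step needs only the ratios $\psi_l(z)/\mu(z)$, and each ratio depends on at most three loci. The vectors $s$ and $v$ take $O(p^2)$ operations to compute. The total cost is $O(p^2)$.

\emph{The pairing is optimal.} We claim that the paths through $z$ have total weight $J^*(z)$. If this holds for all predecessors $z'$ of $z$, then the forward description shows that each edge $(z',z)$ carries weight $J(z',z)$. Adding the paths that start at $z$ gives $J^{\rm in}(z)+(\mu w^+)(z)=J^*(z)$. The claim follows by induction along the acyclic order, and every edge carries weight equal to its flow.

A path switches $l$ at most once, so the load is $b_l=\sum_i|s_{il}|$. For $\lambda\in\Lambda$, the functions $f_i(z)=\sum_l\lambda_l\sign(s_{il})z_l$ belong to $\cC$ and satisfy $\ip wf=\lambda\cdot b$. By \eqref{eq:vi}, $h(b)\le B$. Proposition~\ref{prop:pairing} gives the reverse inequality.
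\end{proof}

\subsection*{Proposition~\ref{prop:closed}}

\begin{proof}
The phase only changes the signs of the coefficients in \eqref{eq:qp}. Writing $t_{-l}=-t_l$, we therefore have $I=N\Psi(\theta)/4$, where
\[
\Psi(\theta)=\min\Big\{\E\Big(\theta U_0-\sum_{l=-n}^na_lU_l\Big)^2:|a_l|\le\bar\lambda_{|l|}\Big\}.
\]
Let $s_j$ be the covariance of the residual with $U_j$. A feasible $a$ is optimal if, for every $j$, either $s_j=0$, or $s_j>0$ and $a_j=\bar\lambda_{|j|}$. For $\theta\le\vartheta_0$ the optimal residual is zero.

For $\vartheta_{k-1}\le\theta\le\vartheta_k$ with $1\le k\le n$, take
\[
a_l=\bar\lambda_{|l|}\ \ (|l|<k),\qquad a_{\pm k}=\frac{\theta-\vartheta_{k-1}}{2\cosh(2t_k)},\qquad a_l=0\ \ (|l|>k).
\]
This is feasible, and $\theta=\sum_la_le^{2t_l}$. For $j\ge0$,
\[
s_{-j}=s_j=\theta e^{-2t_j}-\sum_la_le^{-2|t_j-t_l|}=2\sum_{l>j}a_l\sinh\{2(t_l-t_j)\}.
\]
This is non-negative and vanishes for $j\ge k$, so $a$ is optimal. For $\theta\ge\vartheta_n$, keep all $a_l$ at their upper bounds. Each $s_j$ then exceeds its value at $\vartheta_n$ by $(\theta-\vartheta_n)e^{-2|t_j|}$, so this choice is optimal too.

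As $\Psi$ is the squared distance from $\theta U_0$ to a closed convex set, it is continuously differentiable with $\Psi'(\theta)=2s_0$. By the formulas above, $s_0$ has slope $\tanh(2t_k)$ on $(\vartheta_{k-1},\vartheta_k)$ and slope $1$ beyond $\vartheta_n$. Integrating twice gives \eqref{eq:closed}.
\end{proof}

\end{document}
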